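\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\begin{frontmatter}
\title{A Short Convergence Proof for the Primal-Dual Algorithm with Two Convex Combinations and Linesearch for General Convex-Concave Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The primal-dual algorithm NPDAL-n of Liu, Liu and Li solves convex-concave saddle-point problems with locally smooth coupling, using two convex combinations and a nonmonotone linesearch. We give a short, self-contained proof of its global convergence and its $\mathcal O(1/N)$ ergodic rate, for all admissible parameters and every initial step size. The four sequences that make up its proximal centers obey the same averaging recursion, so one identity handles all of them. The remaining terms share a common factor, and Young's inequality turns them directly into the parameter condition. The resulting estimate is summed only once, and it also identifies the limit.
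\end{abstract}
\begin{keyword}
saddle-point problem \sep primal-dual algorithm \sep convex combination \sep linesearch \sep short proof
\end{keyword}
\end{frontmatter}

\noindent\textbf{MSC Classification:} 49M29, 65K10, 90C25

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{p}
\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y):=g(x)+\Phi(x,y)-f^*(y),
\end{equation}
in which $g$ and $f$ are proper closed convex functions, $f^*$ is the conjugate of $f$, and $\Phi$ is a differentiable convex-concave coupling. Matrix games and Lagrangian formulations of convex programs are standard instances.

Liu, Liu and Li \cite{LLL} proposed the algorithm NPDAL-n for \eqref{p}. Their main theorem states that its iterates converge to a saddle point, and it comes with an $\mathcal O(1/N)$ ergodic rate \cite[Theorems 1 and 2]{LLL}. The purpose of this paper is to prove both statements more simply.

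\subsection{Notation}

Inner products and norms are Euclidean. We write $D=\dom(g)\times\dom(f^*)$, $w=(x,y)$ and $w_n=(x_n,y_n)$. For a proper closed convex function $h$ and $\lambda>0$, the proximal map $\Prox_{\lambda h}$ is nonexpansive and is characterized by
\begin{equation}\label{prox}
t=\Prox_{\lambda h}(v)\iff (v-t)/\lambda\in\partial h(t).
\end{equation}

\subsection{Related Work}

Centering a proximal step at a running average of the iterates is the idea of Malitsky's golden ratio algorithm \cite{Mal}. Chang and Yang \cite{CY} carried it over to primal-dual methods with bilinear coupling. Chang, Yang and Zhang \cite{CYZ} then treated general couplings by the linesearch method PDAc-L. NPDAL-n adds a further convex combination in each variable, with weights $a$ and $b$, and PDAc-L is the case $a=b=0$.

The analysis in \cite{LLL} follows that of \cite{CYZ}. A revised version by Liu, Liu, Li and Wang \cite{LLLW} allows an arbitrary comparison point in the energy estimate and measures the rate by a restricted gap function. It derives the energy estimate along the same lines.

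The work closest to ours in technique is that of Soe, Tam and Vetrivel \cite{STV}, who found the sharp parameter range of the golden ratio algorithm; see also Soe's primal-dual method \cite{Soe}. They use the recursion \eqref{rec} below and treat the cross term by Young's inequality. Their equation (2.9) is our Lemma~\ref{avg} for the one average in their method. These papers concern other algorithms, which have neither the second convex combination nor the linesearch.

\subsection{Motivation and Contributions}

The existing derivation of the energy estimate converts four inner products into squared norms and rewrites the result by four further expansions. It then recombines squares through a weighted triangle inequality, one of whose weights can be negative. Most of the terms created on the way cancel. Our proof avoids creating them, and it shortens the later steps of \cite{LLL,CYZ} as well.

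\begin{enumerate}
\item We regard the latest iterate as an average with no memory. All four terms of the two proximal centers then telescope by the same identity. Every remaining inner product has the factor $x_{n+1}-x_n$, so no recombination of squares is needed.
\item One acceptance threshold, together with the resolvent identity, gives both termination of the linesearch and a lower bound on the step sizes.
\item We sum the energy estimate once and use the estimate itself to identify cluster points. This removes the auxiliary summability lemma, the second summation over linesearch windows, and the passage to the limit in the gradients.
\end{enumerate}

The energy function and the statement of the energy estimate are those of \cite{LLL,LLLW}. So is the starting inequality \eqref{start}, which comes from \cite{CYZ} and rests on Malitsky's use of two consecutive proximal steps \cite{Mal}. Lemma~\ref{avg} is a scalar form of the identity used in prediction-correction analyses such as \cite{HMXY}. The resolvent identity and the closing quasi-Fej\'er argument are classical \cite{BC}. Our contribution is the shorter route through these ingredients. We do not treat the accelerated variant in \cite{LLL}, which is a different algorithm.

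\subsection{Organization}

Section~\ref{s2} contains the assumptions and two elementary lemmas. Section~\ref{s3} recalls the algorithm and proves its convergence and rate. Section~\ref{s4} concludes.

\section{Assumptions and Preliminaries}\label{s2}

We work under the hypotheses of \cite{LLL}, with the three Lipschitz constants merged into one.

\begin{assumption}\label{A1}
The set $\Omega\subseteq D$ of saddle points of $\mathcal L$ is nonempty.
\end{assumption}

\begin{assumption}\label{A2}
The function $\Phi:D\to\mathbb R$ is continuous, convex and differentiable in $x$, and concave and differentiable in $y$. For each bounded $B\subseteq D$ there is $L>0$ such that, for all $w=(x,y)$ and $w'=(x',y')$ in $B$,
\[
\|\nabla_x\Phi(w)-\nabla_x\Phi(w')\|\le L\|w-w'\|,\qquad
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x,y')\|\le L\|y-y'\|.
\]
\end{assumption}

For $w,w'\in D$ define the gap
\[
G(w',w):=\mathcal L(x',y)-\mathcal L(x,y')=-G(w,w').
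\]
A point $w^*\in D$ lies in $\Omega$ exactly when $G(w^*,w)\le0$ for all $w\in D$. In that case $J:=G(\cdot,w^*)\ge0$ is the gap function of \cite{LLL}.

For fixed $w\in D$, extend $G(\cdot,w)$ by $+\infty$ outside $D$. This function is convex and lower semicontinuous. Indeed, it is the sum of the closed convex function $g(x')+f^*(y')$, whose domain is $D$, and a convex function that is continuous on $D$ and has an affine minorant.

\begin{lemma}\label{avg}
Let $\kappa\in[0,1)$ and $s^+=\kappa s+(1-\kappa)t$. Then, for every $v$,
\[
2\langle t-s,v-t\rangle=\frac{\|s-v\|^2-\|s^+-v\|^2}{1-\kappa}-(1+\kappa)\|t-s\|^2 .
\]
\end{lemma}

\begin{proof}
Since $s^+-v=(s-v)+(1-\kappa)(t-s)$, the fraction equals $2\langle t-s,v-s\rangle-(1-\kappa)\|t-s\|^2$. Now write $v-s=(v-t)+(t-s)$.
\end{proof}

\begin{lemma}\label{res}
Let $h$ be proper, closed and convex, and put $t_\lambda=\Prox_{\lambda h}(v)$. Then, for all $\lambda,\sigma>0$,
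\[
\|t_\lambda-t_\sigma\|\le|1-\lambda/\sigma|\,\|v-t_\sigma\| .
\]
\end{lemma}

\begin{proof}
By \eqref{prox}, $t_\sigma=\Prox_{\lambda h}\bigl(t_\sigma+\frac\lambda\sigma(v-t_\sigma)\bigr)$, and $\Prox_{\lambda h}$ is nonexpansive.
\end{proof}

\section{The Algorithm and Convergence Analysis}\label{s3}

The admissible parameters of NPDAL-n are $1<\varphi<\psi<1+\sqrt3$, $\xi>0$, $0<\xi_1<1/\varphi$ and $a,b\in[0,1)$, subject to
\begin{equation}\label{omega}
\omega_1:=(1-a)\Bigl(2\psi-\xi-\frac{\psi^3\varphi}{1+\psi}\Bigr)-\frac a{\xi_1}>0 .
\end{equation}
Its linesearch uses the quantities
\begin{align*}
\theta_n&:=\nabla_x\Phi(x_n,y_n)-\nabla_x\Phi(x_{n-1},y_{n-1}),\\
\Phi_n^y&:=\Phi(x_n,y_{n-1})+\langle\nabla_y\Phi(x_n,y_{n-1}),y_n-y_{n-1}\rangle-\Phi(x_n,y_n),\\
r_n&:=\omega_1\delta_{n-1}\|x_n-x_{n-1}\|^2+\frac b\beta\|y_n-y_{n-1}\|^2+\frac{1-b^2}\beta\|y_n-\bar z_n\|^2 .
\end{align*}
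For $n\ge2$, let $c_n$ be $\eta$ times the mean of the $r_j$ with $\max\{1,n-M\}\le j<n$.

\begin{algorithm}[H]
\caption{NPDAL-n \cite{LLL}}\label{alg}
\textbf{Initialization.} Take admissible parameters, $\beta>0$, $\nu,\mu\in(0,1)$, $\eta\in[0,1)$, an integer $M\ge1$, $0<\tau_0\le\tau_{\max}$ and $w_0\in D$. Put $z_0=x_0$, $\bar z_0=y_0$, $\delta_0=1$ and $c_1=0$. For $n=1,2,\dots$ do the following.

\textbf{Step 1.} Put $z_n=\frac{\psi-1}\psi x_{n-1}+\frac1\psi z_{n-1}$, $x_n^{md}=ax_{n-1}+(1-a)z_n$ and
\[
x_n=\Prox_{\tau_{n-1}g}\bigl(x_n^{md}-\tau_{n-1}\nabla_x\Phi(w_{n-1})\bigr).
\]

\textbf{Step 2.} Put $\bar z_n=(1-b)y_{n-1}+b\bar z_{n-1}$ and $y_n^{md}=by_{n-1}+(1-b)\bar z_n$.

\textbf{Step 3.} Put $\bar\tau_n=\min\{\varphi\tau_{n-1},\tau_{\max}\}$. For $i=0,1,\dots$ try $\tau_n=\bar\tau_n\mu^i$ and
\[
y_n=\Prox_{\beta\tau_nf^*}\bigl(y_n^{md}+\beta\tau_n\nabla_y\Phi(x_n,y_{n-1})\bigr),
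\]
and accept the first trial for which
\begin{equation}\label{ls}
\frac{\tau_n\tau_{n-1}}{(1-a)\xi}\|\theta_n\|^2+2\tau_n\Phi_n^y\le\nu r_n+(1-\nu)c_n .
\end{equation}

\textbf{Step 4.} Put $\delta_n=\tau_n/\tau_{n-1}$.
\end{algorithm}

\subsection{Fundamental Properties of NPDAL-n}

Assumptions~\ref{A1} and~\ref{A2} are in force from now on. Put $d_n=x_n-x_{n-1}$ and $e_n=x_n-z_n$. Since $x_n-z_{n+1}=e_n/\psi$, we have
\begin{equation}\label{rec}
e_{n+1}=d_{n+1}+e_n/\psi .
\end{equation}
With $h_n=f^*-\langle\nabla_y\Phi(x_n,y_{n-1}),\cdot\,\rangle$, the dual trial point for a step size $\lambda$ is
\[
y_n(\lambda)=\Prox_{\lambda\beta h_n}(y_n^{md}).
\]
For $w\in D$ define
\begin{align*}
V_n(w)&=a\|x_n-x\|^2+\frac{(1-a)\psi}{\psi-1}\|z_{n+1}-x\|^2+\frac b\beta\|y_{n-1}-y\|^2+\frac1\beta\|\bar z_n-y\|^2,\\
E_n(w)&=V_n(w)+(a+\omega_1\delta_{n-1})\|d_n\|^2 .
\end{align*}

\begin{lemma}\label{energy}
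If the first $n$ linesearches terminate, then for every $w\in D$,
\begin{equation}\label{key}
2\tau_nG(w_n,w)\le E_n(w)-E_{n+1}(w)-(1-\nu)(r_n-c_n).
\end{equation}
\end{lemma}

\begin{proof}
Let $u_n=x_n-x_n^{md}=ad_n+(1-a)e_n$ and $\ell=g+\langle\nabla_x\Phi(w_n),\cdot\,\rangle$. By \eqref{prox},
\[
\theta_n-\frac{u_n}{\tau_{n-1}}\in\partial\ell(x_n),\qquad
-\frac{u_{n+1}}{\tau_n}\in\partial\ell(x_{n+1}),\qquad
\frac{y_n^{md}-y_n}{\beta\tau_n}\in\partial h_n(y_n).
\]
Linearizing the convex function $\Phi(\cdot,y_n)$ at $x_n$ and the concave function $\Phi(x_n,\cdot)$ at $y_{n-1}$ gives
\[
G(w_n,w)\le[\ell(x_n)-\ell(x_{n+1})]+[\ell(x_{n+1})-\ell(x)]+[h_n(y_n)-h_n(y)]+\Phi_n^y .
\]
We bound the three brackets by the three subgradients and obtain
\begin{equation}\label{start}
2\tau_nG(w_n,w)\le S+T+2\tau_n\Phi_n^y,
\end{equation}
where
\[
S=2\langle u_{n+1},x-x_{n+1}\rangle+\frac2\beta\langle y_n-y_n^{md},y-y_n\rangle,\qquad
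T=2\langle\delta_nu_n-\tau_n\theta_n,d_{n+1}\rangle .
\]

By the definitions of $x_{n+1}^{md}$ and $y_n^{md}$, $S$ is the weighted sum of four instances of the left-hand side in Lemma~\ref{avg}:
\[
\begin{array}{cccccc}
\toprule
\text{weight}&s&t&\kappa&s^+&v\\
\midrule
a&x_n&x_{n+1}&0&x_{n+1}&x\\
1-a&z_{n+1}&x_{n+1}&1/\psi&z_{n+2}&x\\
b/\beta&y_{n-1}&y_n&0&y_n&y\\
(1-b)/\beta&\bar z_n&y_n&b&\bar z_{n+1}&y\\
\bottomrule
\end{array}
\]
The last two rows produce the two dual terms of $r_n$, so
\begin{equation}\label{S}
\begin{split}
S={}&V_n(w)-V_{n+1}(w)-a\|d_{n+1}\|^2-(1-a)\bigl(1+\tfrac1\psi\bigr)\|e_{n+1}\|^2\\
&-\bigl(r_n-\omega_1\delta_{n-1}\|d_n\|^2\bigr).
\end{split}
\end{equation}

In $T$, substitute $e_n=\psi(e_{n+1}-d_{n+1})$ from \eqref{rec} and apply Young's inequality to each inner product. With $d=d_{n+1}$ and $\delta=\delta_n$,
\begin{equation}\label{T}
\begin{split}
T={}&2a\delta\langle d_n,d\rangle+2(1-a)\psi\delta\langle e_{n+1},d\rangle-2\tau_n\langle\theta_n,d\rangle-2(1-a)\psi\delta\|d\|^2\\
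\le{}&a\|d_n\|^2+(1-a)\bigl(1+\tfrac1\psi\bigr)\|e_{n+1}\|^2+\frac{\tau_n\tau_{n-1}}{(1-a)\xi}\|\theta_n\|^2\\
&+\Bigl[a\delta+(1-a)\Bigl(\frac{\psi^3\delta}{1+\psi}+\xi-2\psi\Bigr)\Bigr]\delta\|d\|^2 .
\end{split}
\end{equation}
As $\delta\le\varphi<1/\xi_1$, the square bracket is at most $-\omega_1$ by \eqref{omega}. Adding \eqref{S} and \eqref{T} therefore yields
\[
S+T\le E_n(w)-E_{n+1}(w)-r_n+\frac{\tau_n\tau_{n-1}}{(1-a)\xi}\|\theta_n\|^2 .
\]
Now \eqref{key} follows from \eqref{start} and \eqref{ls}.
\end{proof}

Put $\Delta_n=\delta_{n-1}\|d_n\|^2+\|y_n-y_{n-1}\|^2$. Every trial, accepted or not, satisfies
\begin{equation}\label{r}
r_n\ge m\Delta_n
\end{equation}
with a fixed $m>0$. For $b>0$ take $m=\min\{\omega_1,b/\beta\}$. For $b=0$ we have $\bar z_n=y_{n-1}$ and take $m=\min\{\omega_1,1/\beta\}$.

\begin{lemma}\label{steps}
Every linesearch terminates. If $\{w_n\}$ is bounded, then $\underline\tau:=\inf_n\tau_n>0$.
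\end{lemma}

\begin{proof}
Let $B\subseteq D$ be bounded, with constant $L$. Consider a trial with step size $\lambda$ for which $w_{n-1}$ and $(x_n,y_n(\lambda))$ lie in $B$, and evaluate all quantities at this trial. We have $\tau_{n-1}\le\tau_{\max}\min\{1,\delta_{n-1}\}$, so $\tau_{n-1}\|\theta_n\|^2\le\tau_{\max}L^2\Delta_n$. By concavity,
\[
\Phi_n^y\le\langle\nabla_y\Phi(x_n,y_{n-1})-\nabla_y\Phi(x_n,y_n(\lambda)),\,y_n(\lambda)-y_{n-1}\rangle\le L\Delta_n .
\]
In view of \eqref{r} and $c_n\ge0$, the trial passes \eqref{ls} whenever
\[
\lambda\le\lambda_B:=\nu m\Bigl(\frac{\tau_{\max}L^2}{(1-a)\xi}+2L\Bigr)^{-1}.
\]

For fixed $n$, Lemma~\ref{res} with $\sigma=\bar\tau_n$ shows that the trial points form a bounded set. One $B$ thus serves for all trials, and the linesearch terminates.

Now let $\{w_n\}$ be bounded. Then so is $\{y_n^{md}\}$, which lies in the convex hull of $\{y_n\}$. Lemma~\ref{res} gives
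\[
\|y_n(\tau_n/\mu)-y_n\|\le(1/\mu-1)\|y_n^{md}-y_n\|,
\]
so one bounded $B$ contains $w_{n-1}$ and $(x_n,y_n(\tau_n/\mu))$ for all $n$. At each iteration, either $\tau_n=\bar\tau_n\ge\tau_{n-1}$, or the trial $\tau_n/\mu$ was rejected and hence $\tau_n>\mu\lambda_B$. Thus $\tau_n\ge\min\{\tau_0,\mu\lambda_B\}$ for all $n$.
\end{proof}

\subsection{Global Convergence and Sublinear Convergence Rate}

\begin{thm}[Global convergence]\label{main}
Under Assumptions~\ref{A1} and~\ref{A2}, Algorithm~\ref{alg} is well defined and $\{(x_n,y_n)\}$ converges to a saddle point of \eqref{p}.
\end{thm}

\begin{proof}
The algorithm is well defined by Lemma~\ref{steps}. Each $r_j$ enters at most $M$ of the $c_n$ with $n>M$, each time with weight $\eta/M$. Hence
\[
\sum_{n=1}^Nc_n\le C_0+\eta\sum_{n=1}^Nr_n,\qquad C_0:=c_1+\dots+c_M .
\]
Summing \eqref{key} gives, for all $w\in D$ and $N\ge1$,
\begin{equation}\label{sum}
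E_{N+1}(w)+2\sum_{n=1}^N\tau_nG(w_n,w)+(1-\nu)(1-\eta)\sum_{n=1}^Nr_n\le E_1(w)+C_0 .
\end{equation}

For $w\in\Omega$ all terms on the left are nonnegative. So $\sum r_n$ and $\sum c_n$ are finite, and $\{z_n\}$ and $\{\bar z_n\}$ are bounded. Then
\[
x_n=\frac{\psi z_{n+1}-z_n}{\psi-1}\qquad\text{and}\qquad y_n=\frac{\bar z_{n+1}-b\bar z_n}{1-b}
\]
are bounded too. Lemma~\ref{steps} gives $\underline\tau>0$, and therefore $\underline\tau/\tau_{\max}\le\delta_n\le\varphi$.

Since $r_n\to0$, we have $y_n-\bar z_n\to0$ and, by \eqref{r}, $w_n-w_{n-1}\to0$. By \eqref{rec}, the finite number $\limsup\|e_n\|$ is at most $1/\psi$ times itself, so $x_n-z_{n+1}=e_n/\psi\to0$. Consequently, for each $w\in D$,
\begin{equation}\label{asym}
E_n(w)=\frac{\psi-a}{\psi-1}\|x_n-x\|^2+\frac{1+b}\beta\|y_n-y\|^2+o(1).
\end{equation}
In particular $E_n(w)-E_{n+1}(w)\to0$. The right-hand side of \eqref{key} thus tends to zero, and $\underline\tau>0$ implies $\limsup_nG(w_n,w)\le0$.

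Let $\bar w$ be a cluster point of $\{w_n\}$. Lower semicontinuity gives $G(\bar w,w)\le0$ for every $w\in D$, so $\bar w$ lies in $D$ and is a saddle point. By \eqref{key} with $w=\bar w$, the sequence $E_n(\bar w)+\sum_{k\ge n}c_k$ is nonincreasing. By \eqref{asym} it has a subsequence tending to zero, so the whole sequence tends to zero. Using \eqref{asym} again, we conclude that $w_n\to\bar w$.
\end{proof}

\begin{thm}[Sublinear convergence rate]\label{rate}
Under the same assumptions, let $s_N=\sum_{n=1}^N\tau_n$ and $\hat w_N=s_N^{-1}\sum_{n=1}^N\tau_nw_n$. Then
\[
G(\hat w_N,w)\le\frac{E_1(w)+C_0}{2\underline\tau N}\qquad\text{for all }w\in D\text{ and }N\ge1 .
\]
In particular, $J(\hat w_N)\le C_1/N$ for a constant $C_1>0$.
\end{thm}

\begin{proof}
Jensen's inequality and \eqref{sum} give $2s_NG(\hat w_N,w)\le E_1(w)+C_0$, and $s_N\ge\underline\tau N$. For the last claim take $w=w^*$.
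\end{proof}

\begin{remark}
Since $E_1$ is bounded on bounded sets, Theorem~\ref{rate} also gives the rate $\mathcal O(1/N)$ for the restricted gap $\sup_{w\in B}G(\hat w_N,w)$ of \cite{LLLW}, for any bounded $B\subseteq D$.
\end{remark}

\begin{remark}
The proof covers $b=0$, where the step size bound in \cite{LLL} vanishes, and it needs no lower bound on $\tau_0$. It therefore applies to PDAc-L as well. The values $\delta_0=1$ and $c_1=0$ are left unspecified in \cite{LLL} and are taken from \cite{LLLW}. Any $\delta_0>0$ and $c_1\ge0$ will do, if $\tau_{\max}$ is replaced by $\max\{\tau_{\max},\tau_0/\delta_0\}$ in the estimates leading to $\lambda_B$.
\end{remark}

\section{Conclusion}\label{s4}

We have reproved the global convergence and the ergodic rate of NPDAL-n under the original hypotheses. All convex combinations in the energy estimate are handled by Lemma~\ref{avg}, and the parameter condition \eqref{omega} is read off from the single coefficient in \eqref{T}. Once the linesearch threshold is known, inequality \eqref{key} yields boundedness, optimality of cluster points, convergence of the whole sequence and the rate.

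\begin{thebibliography}{9}

\bibitem{LLL} Z. Liu, S. Liu, J. Li, A new primal-dual algorithm with two convex combinations and linesearch for general convex-concave saddle-point problems, arXiv:2608.28993, version of August 2026.

\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020) 383--410.

\bibitem{CY} X. Chang, J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, arXiv:1910.13260.

\bibitem{CYZ} X. Chang, J. Yang, H. Zhang, A convex combination based primal-dual algorithm with linesearch for general convex-concave saddle point problems, arXiv:2401.08211.

\bibitem{LLLW} Z. Liu, S. Liu, J. Li, T. Wang, A new primal-dual algorithm with two convex combinations and line search for general convex-concave saddle-point problems, arXiv:2608.28993, revised version.

\bibitem{STV} S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975.

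\bibitem{Soe} S. Soe, An adaptive primal-dual algorithm with an application to distributed convex optimisation, arXiv:2612.10517.

\bibitem{HMXY} B. He, F. Ma, S. Xu, X. Yuan, A generalized primal-dual algorithm with improved convergence condition for saddle point problems, arXiv:2112.00254.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

\end{thebibliography}
\end{document}
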